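# A short proof of Bai's local convergence theorems for asynchronous nonlinear multisplitting AOR methods for complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai (1998) proved that the asynchronous nonlinear multisplitting accelerated overrelaxation (AOR) method converges locally to a strictly complementary solution of a nonlinear complementarity problem, provided that the Jacobian there is an H-matrix, the multisplitting is compatible with its comparison matrix, and $0\le r\le\omega$, $0<\omega<2/(1+\rho)$. Here $r,\omega$ are the relaxation parameters and $\rho$ is the spectral radius of the entrywise absolute value of the Jacobi iteration matrix. We give a short, self-contained proof based on one scalar estimate, with each scalar equation of the method solved for its root near the solution. The same estimate covers the Newton-like variant with consistent derivative approximations. In both theorems, the condition $r\le\omega$ is weakened to $r<2/(1+\rho)$.

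*AMS classification:* 65H10; 65Y05; 90C33

*Keywords:* Nonlinear complementarity problem; Nonlinear multisplitting; Asynchronous iteration; H-matrix; Weighted maximum norm

## 1. Introduction

For a mapping $F=(f_1,\ldots,f_n)^{\mathrm T}:R^n\to R^n$, the nonlinear complementarity problem asks for a vector $x$ with

$$\mathrm{NCP}(F):\qquad x\ge0,\qquad F(x)\ge0,\qquad x^{\mathrm T}F(x)=0,$$

where inequalities are read componentwise. Mangasarian [11] showed that it can be written as a system of equations, for instance as $\varphi(f_m(x),x_m)=0$ $(m=1,\ldots,n)$ with

$$\varphi(a,b)=(a-b)^2-a|a|-b|b|.$$

Parallel methods for this system can be built from the multisplittings of O'Leary and White [12], in the nonlinear form due to Frommer [9]. Bai and Wang [2] obtained synchronous relaxation methods in this way. Bai [1] then introduced asynchronous versions using the AOR technique of Hadjidimos [10]. He proved their local convergence at a strictly complementary solution $x^*$ when $F'(x^*)$ is an H-matrix, under conditions on the multisplitting and the parameters [1, Theorems 4.1 and 4.2].

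That proof, the only one we know, is a reduction. Following [2], it transfers the multisplitting and the H-matrix property to the Jacobian of Mangasarian's system and compares two spectral radii. It then invokes Theorems 1 and 2 of Bai, Wang and Evans [3], which contain the convergence analysis itself.

In this paper we replace the whole chain, including the part contained in [3], by a direct argument. Complementarity shows that each scalar solve is, to first order, either constant or a Jacobi step for the corresponding equation of the splitting. It therefore reduces a weighted error bound. The triangle inequality carries this reduction through one step of the method, and an upper limit takes care of the delays. No AOR iteration matrix is formed, no spectral radii are compared, and no convergence theorem is quoted. The only tools are the Neumann series and the implicit function theorem for one equation. The argument proves both theorems of [1], with $r\le\omega$ replaced by the same upper bound on $r$ as on $\omega$. For parameter regions of the linear AOR method on H-matrices, see [7].

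The individual techniques are classical. Weighted maximum norms in asynchronous iterations go back to Chazan and Miranker [6], Baudet [4] and El Tarazi [8]. Induction along a Gauss–Seidel sweep in such a norm appears in Bertsekas and Tsitsiklis [5]. The closest argument we know is that of Vigna [14] for linear SOR on M-matrices with delays of at most one step; it uses the same weight vector and the same form of contraction factor. Damped recursions like (4.4) below are used by Tsitsiklis [13]. Our contribution is the scalar estimate (4.3), which lets these techniques be applied directly to the methods of [1].

## 2. Descriptions of the methods

A nonlinear multisplitting of $F$ for $\alpha$ processors consists of mappings $F^{(i)}=(f_1^{(i)},\ldots,f_n^{(i)})^{\mathrm T}:R^n\times R^n\to R^n$, possibly overlapping sets $J_i\subseteq\{1,\ldots,n\}$, and weights $e_m^{(i)}\ge0$ $(i=1,\ldots,\alpha)$, such that

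$$F^{(i)}(x;x)=F(x),\qquad e_m^{(i)}=0\ \text{ for } m\notin J_i,\qquad \sum_{i=1}^{\alpha}e_m^{(i)}=1 .$$

We put $g_m^{(i)}(x;y)=\varphi\big(f_m^{(i)}(x;y),y_m\big)$.

A *schedule* consists of sets $J_i(p)\subseteq J_i$ and integers $s_m^{(i)}(p)$, for $p=0,1,2,\ldots$, with the following properties, both of which are assumed in [1]:

(a) each $m\in J_i$ belongs to $J_i(p)$ for infinitely many $p$;

(b) $0\le s_m^{(i)}(p)\le p$, and $s_m^{(i)}(p)\to\infty$ as $p\to\infty$, for all $i$ and $m$.

The two methods differ only in a scalar rule $T_m^{(i)}(x;y)$, specified below. In step $p$, processor $i$ reads the delayed vector

$$z^{p,i}=\big(x_1^{s_1^{(i)}(p)},\ldots,x_n^{s_n^{(i)}(p)}\big)^{\mathrm T}$$

and initializes a working vector $y:=z^{p,i}$. For each $m\in J_i(p)$, in increasing order, it performs

$$
\begin{aligned}
\hat x_m^{p,i}&:=T_m^{(i)}(z^{p,i};y),\\
y_m&:=(1-r)z_m^{p,i}+r\hat x_m^{p,i},\\
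x_m^{p,i}&:=(1-\omega)z_m^{p,i}+\omega\hat x_m^{p,i}.
\end{aligned}\tag{2.1}
$$

With $N_m(p)=\{i: m\in J_i(p)\}$, the next iterate is

$$x_m^{p+1}=(1-\lambda_m^p)\,x_m^p+\sum_{i\in N_m(p)}e_m^{(i)}x_m^{p,i},\qquad \lambda_m^p=\sum_{i\in N_m(p)}e_m^{(i)}\in[0,1].\tag{2.2}$$

This is the iteration of [1, Section 2]: when the index $m$ is reached, $y$ is the vector called $u_m^{p,i}$ there. At that moment, $y$ agrees with $z^{p,i}$ outside the index set

$$K_m^{(i)}=\{j\in J_i: j<m\}.$$

**Method I.** *The value $T_m^{(i)}(x;y)$ is the root $t$ of*

$$g_m^{(i)}(x;y_1,\ldots,y_{m-1},t,y_{m+1},\ldots,y_n)=0.\tag{2.3}$$

If (2.3) has several roots, a local theory at a solution $x^*$ refers to the one closest to $x_m^*$. Its existence and uniqueness are part of our proof. This convention is tacit in [1], and an arbitrary choice cannot be allowed. For example, $n=\alpha=1$, $F^{(1)}(x;y)=1-y$ and $x^*=1$ satisfy the hypotheses of Theorem 4.1, but (2.3) always has the two roots $0$ and $1$.

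**Method II.** *Given functions $H_{mm}^{(i)}(x;y)$, set*

$$T_m^{(i)}(x;y)=y_m+\frac{g_m^{(i)}(x;y)}{2\eta_{mm}^{(i)}(x;y)},$$

*where, with $f=f_m^{(i)}(x;y)$,*

$$\eta_{mm}^{(i)}(x;y)=f-x_m+|x_m|+\big(x_m-f+|f|\big)H_{mm}^{(i)}(x;y).\tag{2.4}$$

The choice $H_{mm}^{(i)}=\partial f_m^{(i)}/\partial y_m$ gives the AOR-Newton method. The forward difference quotient of $f_m^{(i)}$ in $y_m$, with a step $h_m^{(i)}(x;y)$, gives the AOR-chord method. The step $h_m^{(i)}=f_m^{(i)}$ gives the AOR-Steffensen method. A quotient with step zero is read as the derivative.

We call $x^*$ an *attraction point* of a method if the iterates are well defined and converge to $x^*$ for every $x^0$ in some neighborhood of $x^*$.

## 3. Preliminaries

Absolute values of matrices are taken entrywise, and $\mathbf 1=(1,\ldots,1)^{\mathrm T}$. For a matrix $A=(a_{mj})$, write $D=\operatorname{diag}(A)$ and $B=D-A$. We call $A$ an H-matrix if its comparison matrix $\langle A\rangle=|D|-|B|$ has a nonnegative inverse. In that case $D$ is nonsingular, and $C=|D|^{-1}|B|$ has spectral radius $\rho<1$. Indeed, $w=\langle A\rangle^{-1}\mathbf 1\ge0$ satisfies $|D|w=\mathbf 1+|B|w$, so all $a_{mm}\ne0$, $w>0$ and $Cw<w$.

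For any $\theta>\rho$, the vector $v=\sum_{k\ge0}(C/\theta)^k\mathbf 1$ is positive and satisfies $Cv=\theta(v-\mathbf 1)$. Hence

$$\frac1{|a_{mm}|}\sum_{j\ne m}|a_{mj}|v_j<\theta v_m,\qquad m=1,\ldots,n.\tag{3.1}$$

Now let $x^*$ solve NCP($F$), and let each $F^{(i)}$ be continuously differentiable near $(x^*;x^*)$. Denote by $P^{(i)}$ and $Q^{(i)}$ its Jacobians at that point with respect to the first and second arguments, so that

$$A:=F'(x^*)=P^{(i)}+Q^{(i)}.$$

The matrix splittings used in [1] are $A=\mathscr D_i-\mathscr L_i-\mathscr V_i$. Here $\mathscr D_i=\operatorname{diag}(Q^{(i)})$, the matrix $\mathscr L_i$ has entries $-Q_{mj}^{(i)}$ for $m\in J_i$, $j\in K_m^{(i)}$ and zeros elsewhere, and $\mathscr V_i$ is the remainder. The compatibility condition of [1] is

$$\mathscr D_i=D,\qquad \langle A\rangle=|\mathscr D_i|-|\mathscr L_i|-|\mathscr V_i|,\qquad i=1,\ldots,\alpha.\tag{3.2}$$

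Assume (3.2), and fix $i$ and $m\in J_i$. For $j\in K_m^{(i)}$, the $(m,j)$ entry of $\mathscr V_i$ is $-P_{mj}^{(i)}$. Therefore

$$Q_{mm}^{(i)}=a_{mm},\qquad P_{mm}^{(i)}=0,\qquad |P_{mj}^{(i)}|+|Q_{mj}^{(i)}|=|a_{mj}|\quad\text{for } j\in K_m^{(i)}.\tag{3.3}$$

Finally, we linearize $g_m^{(i)}$. Put

$$\xi=x-x^*,\qquad \zeta=y-x^*,\qquad \ell=\sum_{j\ne m}\big(P_{mj}^{(i)}\xi_j+Q_{mj}^{(i)}\zeta_j\big),\qquad d_m=x_m^*a_{mm}+f_m(x^*).$$

By (3.3), the differential of $f_m^{(i)}$ at $(x^*;x^*)$ is $a_{mm}\zeta_m+\ell$. The function $\varphi$ is continuously differentiable on $R^2$. For $a,b\ge0$, its value is $-2ab$ and its gradient is $-2(b,a)$. Since $x_m^*$ and $f_m(x^*)$ are nonnegative with product zero, the chain rule gives, in any norm,

$$-\tfrac12\,g_m^{(i)}(x;y)=d_m\zeta_m+x_m^*\ell+o(\|\xi\|+\|\zeta\|).\tag{3.4}$$

## 4. Local convergence theorems

**Theorem 4.1.** *Let $x^*$ solve* NCP($F$), *and let the mappings $F^{(i)}$ of a nonlinear multisplitting of $F$ be continuously differentiable near $(x^*;x^*)$. Suppose that $A=F'(x^*)$ is an H-matrix, that* (3.2) *holds, and that $d_m\neq0$ for $m=1,\ldots,n$. If*

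$$0\le r<\frac2{1+\rho},\qquad 0<\omega<\frac2{1+\rho},\qquad\text{where } \rho=\rho(|D|^{-1}|B|),$$

*then $x^*$ is an attraction point of Method* I. *One neighborhood of $x^*$ serves for all schedules.*

This contains Theorem 4.1 of [1], which is the case $r\le\omega$. Since $a_{mm}\ne0$, the condition $d_m\ne0$ is equivalent to strict complementarity, $x_m^*+f_m(x^*)>0$.

**Proof.** Choose $\theta\in(\rho,1)$ with $\max\{r,\omega\}(1+\theta)<2$. Since $|1-t|+t\theta=\max\{1-t(1-\theta),\ t(1+\theta)-1\}$, we have

$$|1-r|+r\theta\le1,\qquad \gamma:=|1-\omega|+\omega\theta<1.\tag{4.1}$$

Take $v$ as in (3.1), and set

$$\|x\|=\max_m\frac{|x_m|}{v_m},\qquad S(c)=\{x:\|x-x^*\|\le c\}.$$

Each $S(c)$ is a product of intervals, so it contains every delayed vector assembled from iterates lying in it.

*Step 1: one scalar solve.* Fix $i$ and $m\in J_i$. The function $g_m^{(i)}$ is continuously differentiable near $(x^*;x^*)$. By (3.4), it vanishes at that point, and its derivative in $y_m$ there is $-2d_m\ne0$. By the implicit function theorem, for $(x;y)$ near $(x^*;x^*)$, Eq. (2.3) has exactly one root in a fixed interval centered at $x_m^*$, and this root satisfies

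$$T_m^{(i)}(x;y)-x_m^*=-\frac{x_m^*}{d_m}\,\ell+o(\|\xi\|+\|\zeta\|).\tag{4.2}$$

By complementarity, either $x_m^*=0$ or $d_m=x_m^*a_{mm}$. So the coefficient $x_m^*/d_m$ is $0$ or $1/a_{mm}$.

Let $x,y\in S(c)$ agree outside $K_m^{(i)}$. Then the $j$th term of $\ell$ has modulus at most $|a_{mj}|\,cv_j$. For $j\in K_m^{(i)}$ this follows from (3.3), and for the other $j$ the term equals $a_{mj}\xi_j$. Hence, uniformly in such $x$ and $y$,

$$|T_m^{(i)}(x;y)-x_m^*|\le\frac{c}{|a_{mm}|}\sum_{j\ne m}|a_{mj}|v_j+o(c).$$

The inequality (3.1) is strict, and there are finitely many pairs $(i,m)$. So there is a $\delta>0$ such that, for all these pairs and all $c\in[0,\delta]$, the value $T_m^{(i)}(x;y)$ is defined and

$$|T_m^{(i)}(x;y)-x_m^*|\le\theta c\,v_m\quad\text{whenever } x,y\in S(c)\text{ agree outside }K_m^{(i)}.\tag{4.3}$$

*Step 2: one step of the method.* Let $c\le\delta$, and suppose that $z^{p,i}\in S(c)$ for all $i$. The working vector $y$ of processor $i$ starts in $S(c)$. If it is in $S(c)$ when the index $m$ is reached, then (4.3) applies to $(z^{p,i};y)$ and gives

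$$\big|(1-t)z_m^{p,i}+t\hat x_m^{p,i}-x_m^*\big|\le\big(|1-t|+t\theta\big)c\,v_m\qquad(t\ge0).$$

By (4.1), the case $t=r$ shows that $y$ stays in $S(c)$. By induction, the bound therefore holds for every $m\in J_i(p)$. The case $t=\omega$ gives $|x_m^{p,i}-x_m^*|\le\gamma c\,v_m$. Writing $\varepsilon_m^p=|x_m^p-x_m^*|/v_m$, we obtain from (2.2)

$$\varepsilon_m^{p+1}\le(1-\lambda_m^p)\,\varepsilon_m^p+\lambda_m^p\,\gamma c,\qquad m=1,\ldots,n.\tag{4.4}$$

*Step 3: the limit.* Let $x^0\in S(\delta)$. By induction on $p$, Step 2 with $c=\delta$ shows that all iterates are defined and lie in $S(\delta)$. Thus the numbers $c_k=\sup_{p\ge k}\|x^p-x^*\|$ are at most $\delta$ and decrease to $c_\infty=\limsup_p\|x^p-x^*\|$.

Fix $k$. By (b), there is a $p_0$ such that $z^{p,i}\in S(c_k)$ for all $i$ and all $p\ge p_0$. Iterating (4.4) with $c=c_k$ gives

$$\varepsilon_m^{p+1}-\gamma c_k\le\big(\varepsilon_m^{p_0}-\gamma c_k\big)\prod_{t=p_0}^{p}(1-\lambda_m^t),\qquad p\ge p_0 .$$

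For each $m$, some weight $e_m^{(i)}$ is positive. Then $m\in J_i$, and (a) gives $\lambda_m^t\ge e_m^{(i)}$ for infinitely many $t$. So the product tends to zero for every $m$, and $c_\infty\le\gamma c_k$. Letting $k\to\infty$ yields $c_\infty\le\gamma c_\infty$, whence $c_\infty=0$. The neighborhood $S(\delta)$ was chosen without reference to the schedule. □

**Theorem 4.2.** *Let the hypotheses of Theorem* 4.1 *hold, including those on $r$ and $\omega$. For each $i$ and $m\in J_i$, suppose that $H_{mm}^{(i)}$ is bounded near $(x^*;x^*)$ and that, if $x_m^*>0$, it is continuous at that point with value $Q_{mm}^{(i)}$. Then $x^*$ is an attraction point of Method* II, *with one neighborhood for all schedules.*

This contains Theorem 4.2 of [1], where every $H_{mm}^{(i)}$ is assumed to be continuously differentiable near $(x^*;x^*)$ with limit $Q_{mm}^{(i)}$ there.

**Proof.** The coefficient of $H_{mm}^{(i)}$ in (2.4) is continuous at $(x^*;x^*)$, with value $x_m^*$. Whether $x_m^*$ is zero or positive, it follows that $\eta_{mm}^{(i)}$ is continuous at that point, with value $f_m(x^*)+x_m^*a_{mm}=d_m\ne0$. So $T_m^{(i)}$ is defined nearby, and (3.4) gives

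$$T_m^{(i)}(x;y)-x_m^*=\zeta_m-\frac{d_m\zeta_m+x_m^*\ell+o(\|\xi\|+\|\zeta\|)}{d_m+o(1)}=-\frac{x_m^*}{d_m}\,\ell+o(\|\xi\|+\|\zeta\|).$$

This is (4.2), the only property of the scalar rule used in the proof of Theorem 4.1. □

We close with the three special cases of Method II, under the hypotheses of Theorem 4.1. The AOR-Newton method satisfies the condition of Theorem 4.2 because the $F^{(i)}$ are continuously differentiable near $(x^*;x^*)$. By the mean value theorem, so does the AOR-chord method, provided that its steps are continuous at $(x^*;x^*)$ and vanish there.

For the AOR-Steffensen method, assume also that the $F^{(i)}$ are continuous everywhere, as they are in [1]. If $x_m^*>0$, the step $f_m^{(i)}$ vanishes at $(x^*;x^*)$, and the chord argument applies. If $x_m^*=0$, the step tends to $f_m(x^*)=d_m\neq0$, so the difference quotient is bounded near $(x^*;x^*)$. Theorem 4.2 therefore covers this method as well.
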